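# On improving the empirical distribution in every norm at once when the density is smooth

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothing can improve the empirical distribution for one loss and make it worse for another. We show that this conflict can be avoided for distributions on $[0,1]$ whose log-density has its first two derivatives bounded by a known constant. For all large $n$, a single estimator with a polynomial distribution function has a risk at most $1-c/n$ times that of the empirical measure. This holds simultaneously for every integral probability metric and for each of its powers between one and a fixed bound. In mean integrated squared error, the same estimator saves at least a constant times $n^{3/4}$ observations. No estimator that does no harm to the mean squared error of any sample mean can guarantee a larger order over the class. If all even convex losses are to be protected, the guaranteed gain is exponentially small.

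**Keywords** Distribution function estimation · Bernstein polynomials · Deficiency · Simultaneous domination · Integral probability metrics · Convex order

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a law $P$ on $[0,1]$ with distribution function $F$ and density $f$. Write $P_n$ and $F_n$ for the empirical measure and distribution function. When $f$ is smooth, smoothing can lower the mean squared error of $F_n$; see Read (1972), Azzalini (1981), Reiss (1981) and Falk (1983). Leblanc (2012) established this for the Bernstein estimator of Babu et al. (2002),

$$\hat F_{m,n}(x)=\sum_{k=0}^m F_n(k/m)\binom mk x^k(1-x)^{m-k}.\tag{1}$$

For a suitable $m$ of order $n^{2/3}$, he found that $F_n$ needs of the order of $n^{2/3}$ further observations to match the mean integrated squared error (MISE) of (1). This number is the deficiency of Hodges and Lehmann (1970). The best second-order gain in MISE over Sobolev classes was determined by Golubev and Levit (1996).

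Each of these results concerns a particular loss, whereas an estimate of $P$ usually serves many purposes. Silverman and Young (1987) showed that the benefit of smoothing depends on the functional being estimated. Hjort and Walker (2001) and Leblanc (2012) describe a conflict between estimating $f$ and estimating $F$. We shall see that the estimator (1), while saving order $n^{2/3}$ observations for $F$, generally wastes as many for the mean. Is there, then, a smooth estimator that improves on $P_n$ whichever norm is later used to judge it?

We prove that there is, for large $n$, over any class of log-densities with a given bound on the first two derivatives. We also find the largest order of deficiency compatible with this property, and show that the property cannot usefully be extended to all even convex losses.

The closest earlier work is of three kinds. First, smoothed or modified empirical processes indexed by classes of functions were studied by van der Vaart (1994), Radulović and Wegkamp (2000), Bickel and Ritov (2003), Mendelson and Zinn (2006) and Giné and Nickl (2008). These authors obtain rates and limit laws under conditions on the class. Our result is a risk inequality with a constant below one and no condition on the size of the class. Second, shrinkage gives risk inequalities for quadratic losses, as in Theobald (1974) and Muandet et al. (2016). Third, in the universal domination of Hwang (1985) and Brown and Hwang (1989), a Euclidean distance is fixed and the function applied to it varies. Here the distance itself varies.

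Section 2 sets up the problem and Sect. 3 constructs the estimator. Section 4 states the domination theorem, and Sect. 5 deals with deficiency and optimality. The theorems are proved in the Appendix.

## 2 Some preliminary remarks

For $g\in C^2[0,1]$, let $[g]=\max(\|g'\|_\infty,\|g''\|_\infty)$. We fix $B>0$ and assume that $P$ belongs to

$$\mathcal F_B=\{P:\ \log f\in C^2[0,1],\ [\log f]\le B\}.$$

In particular, $e^{-B}\le f\le e^B$. We write $Qg=\int g\,dQ$. For a countable class $\mathcal G$ of $P$-integrable functions, the associated integral probability metric is

$$\|Q-P\|_{\mathcal G}=\sup_{g\in\mathcal G}|Qg-Pg|.$$

These are the (semi)norms meant in our title. They include the error in one linear functional, the Kolmogorov distance, weighted $L^p$ distances between distribution functions, the Wasserstein distance of order one and maximum mean discrepancies with continuous kernels. Since $\mathcal G$ may depend on $P$, the Cramér–von Mises and Anderson–Darling distances are covered as well.

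To see what ordinary smoothing costs, note that (1) replaces $X_i$ by a beta law with mean $\lceil mX_i\rceil/(m+1)$. Since $\mathbb E\lceil mX_1\rceil=m\mathbb EX_1+1/2+O(m^{-1})$, the mean of $\hat F_{m,n}$ has mean squared error

$$n^{-1}\operatorname{Var}X_1+m^{-2}(1/2-\mathbb EX_1)^2+O(m^{-3}+m^{-1}n^{-1}).$$

When $m\asymp n^{2/3}$ and $\mathbb EX_1\ne1/2$, it is therefore deficient by order $n^{2/3}$ observations relative to the sample mean.

For quadratic losses, a small simultaneous gain is easy to obtain. If $U$ is the uniform law and $t$ is a small multiple of $1/n$, then $(1-t)P_n+tU$ improves the mean squared error of every sample mean, by the argument used for ridge regression (Theobald 1974).

Other losses have no bias–variance decomposition, and skewness becomes an obstacle. Heuristically, a bias $b$ changes $\mathbb E|P_ng-Pg|$ by $b\,\mathbb E\operatorname{sign}(P_ng-Pg)$. This change is linear in $t$ and has the same order as the gain, so reducing $t$ does not remove it. Step 1 below overcomes this obstacle.

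## 3 Construction of the estimator

The construction uses an integer $M$ and positive constants $\varepsilon,C_1,C_2$, which are fixed in the Appendix. Let $L$, $K$ and $J$ be the smallest powers of two that are at least $C_2n^{1/4}$, $n^{0.38}$ and $n^{0.51}$, respectively. Dyadic intervals of lengths $1/L$, $1/K$ and $1/J$ are called *blocks*, *cells* and *bins*.

Let $N\in\mathbb R^K$ be the vector of cell counts and $e_k$ the $k$th unit vector. Let $u_I$ be the uniform probability vector on the cells of a dyadic interval $I$, and put $u=u_{[0,1]}$.

For dyadic $I$ with $|I|>1/K$, put $t_I=e_{k'}-e_k$, where $k$ and $k'$ are the first cells of the left and right halves of $I$. Define

$$\omega_I=2t_I-t_{\operatorname{parent}(I)},\qquad \omega_{[0,1]}=2t_{[0,1]},\qquad a_I=\lfloor |I|^{-\alpha}\rfloor,\qquad\alpha=0.55.$$

**Step 1: a random transfer between cells.** Let $\gamma$ be the law of the integer vector

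$$v=\sum_Ia_I\omega_I\sum_{i=1}^M\sigma_{I,i},\tag{2}$$

where the $\sigma_{I,i}$ are independent symmetric signs. Put $c_v(N)=\prod_kN_k!/(N_k+v_k)!$, with value zero if some $N_k+v_k<0$. For each $v$, with probability $\varepsilon\gamma(v)c_v(N)$, set

$$N^{(1)}=(1-1/n)(N+v)+u.$$

With the remaining probability, set $N^{(1)}=N$. If the stated probabilities add up to more than one, make no transfer.

**Step 2: pooling neighbouring blocks.** Let $\tau$ be the permutation of cells that exchanges each block with its dyadic sibling by translation. Put $n'=\lfloor n/3\rfloor$, $r=\lfloor e^{-B}n/(6L)\rfloor$ and $\rho=C_1L^{-2}$. Among $X_{2n'+1},\dots,X_n$, select the first $r$ observations in each block. A selected observation in cell $k$ of block $I$ contributes $e_k$ to $N$. Replace each such contribution by

$$(1-\rho)(e_k+\tau e_k)/2+\rho u_I,$$

and call the result $N^{(2)}$. If some block has too few observations, set $N^{(2)}=N$.

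**Step 3: smoothing within cells.** Put

$$\kappa=e^{-2B}/8,\qquad w=e^{-B}n/(2K),\qquad \eta=(J/n)^{1/2}\log n,\qquad\lambda=1-\eta\log n,$$

$$N''=(N+N^{(1)}+N^{(2)})/3,\qquad N'=(1-\kappa)N+\kappa N''.$$

Let $Q_k$ be the empirical law of the observations in cell $k$, and $U_k$ the uniform law on that cell. Let $H$ be the Markov kernel that spreads a point uniformly over its bin. If $N_k>0$ and $N_k'\ge w$ for all $k$, define the probability measure

$$\tilde P_n=\frac1n\sum_k\big[(N_k'-w)Q_k+w\lambda\,Q_kH+w(1-\lambda)U_k\big].\tag{3}$$

Otherwise, let $\tilde P_n=P_n$.

**Step 4: a polynomial estimate.** Average $\tilde P_n$ over the randomization in Step 1. Let $\hat F_n$ be the Bernstein polynomial of order $n^5$ of the resulting distribution function, and let $\hat P_n$ be the corresponding law. This step only serves to make the estimate nonrandomized and smooth.

## 4 Domination in every norm

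**Theorem 1** *Fix $B>0$ and $s_0\ge2$. The constants of Sect. 3, a constant $c>0$ and an integer $n_0$ can be chosen, depending only on $B$ and $s_0$, so that the following hold for all $n\ge n_0$ and $P\in\mathcal F_B$.*

(i) *For every countable class $\mathcal G$ of $P$-integrable functions and every $s\in[1,s_0]$,*

$$\mathbb E\|\hat P_n-P\|_{\mathcal G}^s\le\Big(1-\frac cn\Big)\,\mathbb E\|P_n-P\|_{\mathcal G}^s .$$

(ii) *With $\operatorname{MISE}[\hat F]=\mathbb E\int_0^1(\hat F-F)^2dx$,*

$$\operatorname{MISE}[\hat F_n]\le\operatorname{MISE}[F_n]-cn^{-5/4}.$$

The estimator, $c$ and $n_0$ do not depend on $\mathcal G$, which may change with $n$ and need not be a Donsker class. The improvement is strict whenever the risk of $P_n$ is positive and finite. For instance, $\hat P_n$ lowers both the mean absolute error and the mean squared error of the sample mean of every function with positive finite variance. This includes $F_n(x)$ at all $x\in(0,1)$ at once.

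The proof rests on two ideas. The first is that the acceptance probability in Step 1 cancels the bias of the transfer. Given that a transfer occurs, $N+v$ is multinomial with the true probabilities, apart from a rare event. The original counts are then that multinomial vector plus independent noise. The underlying shift identity is familiar from Stein estimation in discrete families (Hudson 1978; Hwang 1982).

This noise is not centred, so it could conceivably offset the skewness and lower the risk. The second idea rules this out by coupling the empirical process with an approximate mirror image of itself. The coupling uses the dyadic scheme of Komlós et al. (1975), in the Haar form of Koltchinskii (1994).

## 5 The largest deficiency compatible with domination

Let $\check P_n$ be any estimator whose values are probability measures on $[0,1]$, and let $\check F_n$ be its distribution function. We call it *harmless* if

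$$\mathbb E(\check P_ng-Pg)^2\le\mathbb E(P_ng-Pg)^2\quad\text{for all bounded measurable }g\text{ and all }P\in\mathcal F_B.\tag{4}$$

This asks for much less than Theorem 1(i), yet it already limits the gain in MISE.

**Theorem 2** *There is a constant $C$, depending only on $B$, such that every harmless estimator satisfies*

$$\inf_{P\in\mathcal F_B}\big(\operatorname{MISE}[F_n]-\operatorname{MISE}[\check F_n]\big)\le Cn^{-5/4}.$$

As in Leblanc (2012), let $i_G(n)$ be the least $k$ with $\operatorname{MISE}[F_k]\le\operatorname{MISE}[\check F_n]$. We have $\operatorname{MISE}[F_k]=k^{-1}\int F(1-F)$, and this integral is bounded away from zero on $\mathcal F_B$. Theorems 1 and 2 therefore give the following.

**Corollary 1** *Among harmless estimators, the best guaranteed deficiency $\inf_{P\in\mathcal F_B}[i_G(n)-n]$ has exact order $n^{3/4}$. This order is attained by $\hat P_n$.*

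Thus, protecting every norm costs no more, in order of magnitude, than protecting mean squared errors. With one more derivative than Leblanc (2012) assumes, the remaining gain exceeds the $n^{2/3}$ observations saved by (1). The situation changes when losses of arbitrary growth are allowed.

**Theorem 3** *Suppose that $\mathbb E\Phi(\check P_ng-Pg)\le\mathbb E\Phi(P_ng-Pg)$ for every even convex $\Phi:\mathbb R\to\mathbb R$, every bounded measurable $g$ and every $P\in\mathcal F_B$. Then, for constants $c,C>0$ depending only on $B$,*

$$\inf_{P\in\mathcal F_B}\big(\operatorname{MISE}[F_n]-\operatorname{MISE}[\check F_n]\big)\le Ce^{-cn}.$$

Some bound such as $B$ is also necessary. If one estimator satisfies (4) for all $B$ at a given $n$, then (4) is always an equality; see the end of the proof of Theorem 2.

## 6 Conclusion

Over $\mathcal F_B$ and for large $n$, the empirical distribution can be replaced by a smooth estimator that is better in every integral probability metric and saves the optimal order $n^{3/4}$ of observations among harmless estimators. Theorem 1 is an existence result. Its proof gives a very large $n_0$ and a very small $c$, and we make no claim for practical sample sizes. Simpler estimators, other degrees of smoothness and higher dimensions remain to be studied.

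## Appendix

Until the end of the proof of Theorem 1, fix $P\in\mathcal F_B$, $s\in[1,s_0]$ and a finite class $\mathcal G$ of bounded functions. Write

$$\|\cdot\|=\|\cdot\|_{\mathcal G},\qquad\phi=\|\cdot\|^s,\qquad S=n(P_n-P),\qquad R=\mathbb E\phi(S).$$

Constants $c,C$ depend only on $B$ and $s_0$, and $C_\ell$ also on $\ell$. The $O$ and $o$ terms, and the required size of $n$, may further depend on $M$ and $C_2$. None of them depends on $P$, $s$ or $\mathcal G$.

Let $P_I$ and $U_I$ be the conditional and uniform laws on $I$, and $P_k$ the conditional law on cell $k$. **A vector $x\in\mathbb R^K$ is identified with the measure $\sum_kx_kP_k$.** Put $\mu=\mathbb EN$, $p=\mu/n$ and $W=N-\mu$. For a union of cells $I$, let $p_I$ be the vector representing $P_I$. For a signed measure $x$, put $|x|_P=\|dx/dP\|_\infty$.

We write $X\preceq X'$ if $\mathbb Eh(X)\le\mathbb Eh(X')$ for all convex $h$, a measure $x$ being viewed as the vector $(xg)_{g\in\mathcal G}$. The symbols $\sigma,\sigma_i$ denote symmetric signs independent of everything else.

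**Lemma 1**

(i) *If $\sum c_i^2\le1/4$, then $\sigma\sum c_ix_i\preceq\sum\sigma_ix_i$ for any fixed $x_i$.*

(ii) *If $X\sim Q$, and the signed measure $x$ has mass zero and $|x|\le Q$, then $\sigma x\preceq\delta_X-Q$.*

(iii) *Partial sums of i.i.d. centred vectors satisfy $S_k\preceq S_{k'}\preceq(k'/k)S_k$ for $1\le k\le k'$.*

(iv) *Let $Y=\sum_i(\delta_{X_i}-Q)$ with independent $X_i\sim Q$. If $T$ is a nonnegative kernel of constant total mass and $QT\le Q$, then $YT\preceq Y$.*

(v) *A centred Bernoulli$(q)$ variable $d$ satisfies $\min(q,1-q)\sigma\preceq d\preceq\max(q,1-q)\sigma$.*

(vi) *If each term of a finite sequence, given the past, is $\preceq$ a fixed law, then the sum is $\preceq$ the convolution of these laws. The same holds for $\succeq$.*

*Proof* For (i), let $h$ range over the odd functions of the $\sigma_i$ with $|h|\le1$. The vectors $(\mathbb E[h\sigma_i])_i$ form a compact convex set. Its support function is $\mathbb E|\sum z_i\sigma_i|\ge|z|/2$, by Khintchine's inequality. Hence $c_i=\mathbb E[h\sigma_i]$ for some such $h$. A sign $\sigma'$ with conditional mean $h$ is symmetric and satisfies $\mathbb E[\sigma_i\mid\sigma']=c_i\sigma'$, so Jensen's inequality applies.

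For (ii), use a sign with conditional mean $(dx/dQ)(X)$. For (iii), condition on $S_k$ and on $S_{k'}$. For (iv), move each $X_i$ by the $Q$-preserving Markov kernel $T+(Q-QT)$ and condition on the original points. Part (v) follows by comparing the functions $z\mapsto\mathbb E(\cdot-z)_+$. For (vi), replace the terms one at a time, starting from the last. □

Part (ii) also applies to laws on the set of cells. By (ii) and (iii),

$$\|x\|\le|x|_P\,R^{1/s}\quad\text{when }x\text{ has mass zero}.\tag{5}$$

An event is called *rare* if its probability is $O(n^{-\ell})$ for every $\ell$. We write $a\lessapprox a'$ for $a\le a'+O(n^{-2}R)$.

Changes on rare events will affect our risks only by $O(n^{-2}R)$. Indeed, each random measure concerned has the form $x+\sum c_i(\delta_{X_i}-P)$, where $x$ has mass zero and $|x|_P$ and the $|c_i|$ are bounded by a fixed power of $n$. Our rare events depend only on the bins of the observations and on auxiliary variables. Given these, the mean of $\phi(\delta_{X_i}-P)$ is at most $CJR$, while (5) controls $x$.

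We also use the usual dyadic decomposition. If $I$ has halves $I^-$ and $I^+$, and $n_I$ counts the points of a sample in $I$, put

$$q_I=P_I(I^-),\qquad h_I=P_{I^-}-P_{I^+},\qquad d_I=n_{I^-}-q_In_I.$$

Then $n_{I^-}P_{I^-}+n_{I^+}P_{I^+}-n_IP_I=d_Ih_I$. When the intervals are split in order of decreasing length, $d_I$ is conditionally a centred binomial$(n_I,q_I)$ variable.

Let $\Sigma_I$ be a sum of $\lfloor(1-3\eta)nP(I)\rfloor$ symmetric signs, independently for different $I$ and independently of everything else. Define

$$V=\sum_{1/J<|I|\le1/K}\min(q_I,1-q_I)\,\Sigma_Ih_I,$$

$$\psi(x)=\mathbb E\phi(x+V),\qquad\psi^-(x)=\mathbb E\phi\big(x+(1-1/n)V\big),\qquad A=\mathbb E\psi(W).$$

Both functions are even and convex. They satisfy

$$\psi^-\le\psi,\qquad\psi^-\big((1-1/n)x\big)\le(1-1/n)\psi(x).\tag{6}$$

The next lemma reduces the problem to the cell counts.

**Lemma 2** *There are a nonrandom signed measure $b$ and positive numbers $\delta_n\to0$ such that*

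$$\mathbb E\phi\big(n(\tilde P_n-P)\big)\lessapprox(1-\kappa)R+\kappa\,\mathbb E\psi^-(N''-\mu+b),\tag{7}$$

$$\mathbb E\psi(W+\sigma b/\delta_n)\lessapprox R.\tag{8}$$

*Proof* Take $b=b_1+b_2$, where

$$b_1=\frac{w(1-\lambda)}\kappa\sum_k(U_k-P_k),\qquad b_2=\frac{w\lambda}\kappa\sum_k(P_kH-P_k).$$

Condition on the cells of all observations and on the randomization. The measures $Y_k=N_k(Q_k-P_k)$ are then independent sums of the type in Lemma 1(iv), and $S=W+Y$ with $Y=\sum Y_k$.

Step 1 changes each count by $O(K^\alpha)$. Outside a rare event, Step 2 changes it by $O((n/K)^{1/2}\log n+n/(KL^2))$. We may thus assume that $|N_k-\mu_k|+|N_k''-N_k|\le\eta n/K$ for all $k$. Then (3) applies and $w/N_k\ge2\kappa$.

Let $\Pi$ be the kernel that sends a point to the conditional law of $P$ on its bin. Put $\lambda'=1-5\eta$ and define $T_k$ by

$$(1-\kappa)T_k=\frac{N_k'-w}{N_k}\,\mathrm{Id}+\frac{w\lambda}{N_k}H-\kappa\lambda'\Pi.$$

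Substitution in (3) gives

$$n(\tilde P_n-P)=(1-\kappa)\Big[W+\sum_kY_kT_k\Big]+\kappa\big[N''-\mu+b+\lambda'Y\Pi\big].\tag{9}$$

Since $H\ge(1-C/J)\Pi$, the kernel $T_k$ is nonnegative. Since $P_kH\le(1+C/J)P_k$,

$$(1-\kappa)P_kT_k\le\big[1-\kappa-2\kappa\eta\log n+C\eta\big]P_k\le(1-\kappa)P_k.$$

By Lemma 1(iv), the first bracket in (9) is conditionally $\preceq S$.

Next, $Y\Pi=\sum_{1/J<|I|\le1/K}d_Ih_I$, and here $q_I=1/2+o(\eta)$. Whenever $n_I\le(1+\eta)nP(I)$, Lemma 1(iii) and (v) give, conditionally on the past,

$$\lambda'd_I\preceq(1-1/n)\min(q_I,1-q_I)\Sigma_I.$$

Replace $d_I$ by zero when this bound on $n_I$ fails, which is rare by Bernstein's inequality. Lemma 1(vi) then gives $\lambda'Y\Pi\preceq(1-1/n)V$ conditionally. Convexity applied to (9) proves (7).

For (8), write $Y=Y'+Y''$, where $Y'$ comes from the first $\lfloor\eta n\rfloor$ observations. We bound three parts of $Y$ from below in convex order.

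* Given the bins, an observation in bin $I$ contributes to $Y''-Y''\Pi$ a term $\succeq\sigma cJ(U_I-P_I)$, by Lemma 1(ii). Outside a rare event, each bin has at least $cn/J$ such observations. Thus $b_2$ is a linear combination of the vectors $cJ(U_I-P_I)$, one for each observation, with coefficients bounded by $C/J$. Their sum of squares is at most $Cn/J^2=O(n^{-0.02})$.
* Given the cells, an observation in cell $k$ contributes to $Y'$ a term $\succeq\sigma cK(U_k-P_k)$. Outside a rare event, each cell has at least $c\eta n/K$ such observations. The coefficients needed for $b_1$ are at most $C(\log n)/K$. Their sum of squares is at most $C\eta n(\log n)^2/K^2=O(n^{-0.005}\log^3n)$.
* Outside a rare event, the counts entering $Y''\Pi$ satisfy $n_I\ge(1-3\eta)nP(I)$. When this fails, replace the term concerned by an independent copy of the corresponding term of $V$. Lemma 1(iii), (v) and (vi) then give $Y''\Pi\succeq V$, given the cells.

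Apply Lemma 1(i) to the first two parts, and once more to merge their two signs. This proves (8) with $\delta_n=n^{-0.002}$. □

We turn to Step 1. The function $x\mapsto\log\int_x^{x+1/K}f$ has first and second derivatives bounded by $C$. Apart from $\omega_{[0,1]}$, the $\omega_I$ annihilate linear sequences. Hence $\theta_I=a_I\sum_k\omega_{I,k}\log\mu_k$ satisfies $|\theta_I|\le C|I|^{2-\alpha}$. With $\mu^{-v}=\prod_k\mu_k^{-v_k}$, it follows that

$$\zeta:=\sum_v\gamma(v)\mu^{-v}=\prod_I(\cosh\theta_I)^M\in[1,e^{C_3M}],$$

where $C_3$ depends only on $B$. We set $\varepsilon=e^{-C_3M}/2$.

From now on, $v$ has the tilted law $\tilde\gamma(v)=\gamma(v)\mu^{-v}/\zeta$ and is independent of the sample. It still has the form (2) with independent signs, but $\sigma_{I,i}$ now has mean $-\tanh\theta_I$. Put

$$A^+=\mathbb E\psi(W-v),\qquad y_0=\frac n{n-1}(u-p).$$

**Lemma 3** *We have*

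$$\mathbb E\psi^-(N^{(1)}-\mu)\lessapprox A-\varepsilon\zeta\big[A^+-(1-1/n)\mathbb E\psi(W+y_0)\big].$$

*Proof* Let $\pi$ be the probability function of $N$, and put $\Lambda_v(N)=\pi(N+v)/\pi(N)$. Since $\sum_kv_k=0$,

$$\gamma(v)c_v(N)\pi(N)=\zeta\,\tilde\gamma(v)\,\pi(N+v).\tag{10}$$

The probabilities in Step 1 therefore add up to $\varepsilon\zeta\Lambda$, where $\Lambda=\sum_v\tilde\gamma(v)\Lambda_v$. Let $E$ be the event that $|N_k-\mu_k|\le\mu_k^{1/2}\log n$ for all $k$. We claim that

$$\mathbb E[\Lambda^\ell\mathbf 1_E]\le2\quad\text{for }\ell=\lceil\log^2n\rceil.\tag{11}$$

Let $v^1,\dots,v^\ell$ be independent copies of $v$. Their entries are $O(K^\alpha)$. For integers $|z|\le N_k/2$,

$$\log\frac{(N_k+z)!}{N_k!}=z\log N_k+\frac{z(z+1)}{2N_k}+O(|z|^3/N_k^2).$$

Write $\langle x,x'\rangle=\sum_kx_kx_k'/\mu_k$. On $E$ we obtain

$$\sum_i\log\Lambda_{v^i}-\log\Lambda_{v^1+\dots+v^\ell}=\sum_{i<j}\langle v^i,v^j\rangle+O\Big(\frac{\ell^3K^{3+3\alpha}}{n^2}+\frac{\ell^2K^{5/2+2\alpha}\log n}{n^{3/2}}\Big).$$

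The remainder is $o(1)$, and $\mathbb E\Lambda_x(N)\le1$ for every fixed $x$. By Hölder's inequality, the left side of (11) is at most $(1+o(1))\mathbb E\exp\{\binom\ell2\langle v^1,v^2\rangle\}$.

Now $\langle\omega_I,v^2\rangle=O(K^{1+\alpha}/n)$, $\sum a_I|\theta_I|=O(K^{2\alpha-1})$ and $\sum a_I^2=O(K^{1+2\alpha})$. Applying Hoeffding's lemma given $v^2$, we bound the logarithm of the last expectation by

$$O(\ell^2K^{3\alpha}/n+\ell^4K^{3+4\alpha}/n^2)=O(n^{-0.024}\log^8n).$$

This proves (11).

Under the probability law $\tilde\gamma(v)\pi(N+v)$ on pairs $(N,v)$, the vector $N+v$ is multinomial and independent of $v$. By (11) and Bernstein's inequality, the complement of $E\cap\{\Lambda\le2\}$ is rare under this law as well as under $\pi$. On $E\cap\{\Lambda\le2\}$ we have $\varepsilon\zeta\Lambda\le1$. Using (10), and $\psi^-\le\psi$ when no transfer occurs, we get

$$\mathbb E\psi^-(N^{(1)}-\mu)\lessapprox A+\varepsilon\zeta\big[\mathbb E\psi^-\big((1-1/n)(W+y_0)\big)-\mathbb E\psi(W-v)\big].$$

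It remains to apply (6). □

For Step 2, write $W=W_1+W_2+W_3$, according to the subsamples of sizes $n'$, $n'$ and $n-2n'$. Generate the third subsample from its block counts and from independent sequences of cells with laws $p_I$, one for each block $I$.

Let $Y_0$ be the sum of $e_k-p_I$ over the first $r$ terms of each sequence. Let $Z_3$ be the sum of the centred block counts times the $p_I$, plus the sum of $e_k-p_I$ over the later terms that belong to the subsample. Then $W_1,W_2,Z_3,Y_0$ are independent. Outside a rare event, $W_3=Z_3+Y_0$ and $N^{(2)}-\mu=\hat Z+b'$, where

$$\hat Z=W_1+W_2+Z_3+\hat Y,\qquad\hat Y=\tfrac12(1-\rho)(1+\tau)Y_0,$$

$$b'=r\sum_{\text{blocks }I}\big[\tfrac12(1-\rho)(\tau p_I-p_I)+\rho(u_I-p_I)\big].$$

**Lemma 4** *For a suitable $C_1$ depending only on $B$, and with $\delta=C/C_2^2$,*

$$\mathbb E\psi(\hat Z-v)\lessapprox A^+,\qquad\mathbb E\psi(\hat Z+\sigma b'/\delta)\lessapprox A.$$

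*Proof* For sibling blocks $I,I'$ and $i\le r$, pair their $i$th cells $(k,k')$. The pair has law $\nu=p_I\otimes p_{I'}$. Let $\nu^\tau$ be the law of $(\tau k',\tau k)$. The bound on $(\log f)''$ gives

$$|\tau p_{I'}-p_I|\le CL^{-2}p_I,\tag{12}$$

and likewise with $I$ and $I'$ exchanged. So $\nu^\tau\le(1+\rho/2)\nu$ for a suitable $C_1$. Consequently,

$$\nu=(1-\rho)\frac{\nu+\nu^\tau}2+\frac\rho2\nu+\frac\rho2\nu'$$

for some probability law $\nu'$.

Resample the pairs independently as follows. With probability $1-\rho$, toss a fair coin between $(k,k')$ and $(\tau k',\tau k)$. With probability $\rho/2$ each, draw afresh from $\nu$ or from $\nu'$. The new centred sum $Y_1$ has the law of $Y_0$, and its mean given the old pairs is $\hat Y$. Thus $\hat Y\preceq Y_0$, which proves the first assertion.

Now condition on the old pairs and on which of the three options each pair uses. A coin toss contributes the noise

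$$\tfrac12\sigma(1-\tau)(e_k-\tau e_{k'}).\tag{13}$$

The first part of $b'$ on $I\cup I'$ equals $\frac r2(1-\tau)x$, where $x=(1-\rho)(\tau p_{I'}-p_I)$. As $x$ has mass zero,

$$x=\frac LK\sum_{k\subset I,\ k'\subset I'}x_k(e_k-\tau e_{k'}).$$

Outside a rare event, each value of $(k,k')$ occurs among the coin tosses at least $cr(L/K)^2$ times. By (12), the first part of $b'$ is then a linear combination of the vectors in (13), with coefficients bounded by $CL^{-2}$.

By Lemma 1(ii), a fresh draw from $\nu$ contributes noise $\succeq\sigma cL(u_I-p_I)$ in $I$, and independently the same in $I'$. Outside a rare event, each block has between $\rho r/4$ and $\rho r$ such draws. The second part of $b'$ thus needs coefficients bounded by $C/L$.

All these coefficients together have sum of squares at most $CnL^{-4}+C\rho nL^{-2}\le CC_2^{-4}$. Apply Lemma 1(i), and then Jensen's inequality over the choice of options. □

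The next lemma controls the skewness.

**Lemma 5** *The integer $M$ can be chosen, depending only on $B$ and $s_0$, with the following property. For $Z=W$ and for $Z=\hat Z$, there is a number $A_Z$ such that*

$$A_Z\le\mathbb E\psi(Z+y)\quad\text{for every nonrandom signed measure }y,\tag{14}$$

$$\mathbb E\psi(Z+y)-A_Z\lessapprox\tfrac14\big(A^+-A_Z+A/n\big)\quad\text{for }y\in\{0,y_0\}.\tag{15}$$

*Proof* We proceed in four stages.

*A norm adapted to the noise.* The $t_I$ are the edges of a spanning tree on the cells, so the $\omega_I$ form a basis of the vectors of mass zero. Let $|\cdot|_*$ be the Euclidean norm for which the $a_I\omega_I$ are orthonormal. From $t_I=\frac12\sum_{I'\supseteq I}(|I|/|I'|)\omega_{I'}$, we get $|t_I|_*\le C|I|^\alpha$.

Each cell of $I$ is joined to the first cell of $I$ by edges $t_{I'}$ with $I'\subseteq I$, at most one for each length. Therefore $|x|_*\le C|I|^\alpha\sum_k|x_k|$ for every $x$ of mass zero supported in $I$. In particular, $|y_0|_*\le C$.

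Since the $\theta_I$ are bounded, Lemma 1(v) gives $\xi\preceq\mathbb Ev-v$, where $\xi$ is a constant $c$ times an independent vector with the symmetric law $\gamma$. By Lemma 1(i),

$$\sigma x\preceq\xi\quad\text{whenever }|x|_*\le cM^{1/2}.\tag{16}$$

*A mirror coupling.* The vector $Z$ is a sum of at most four independent components, two of which are $W_1$ and $W_2$. Each component has the form $\sum_{|I|>1/K}d_Ih_I'$, with $d_I$ conditionally centred binomial$(n_I,q_I)$. Here $h_I'=h_I$, except for $\hat Y$, where $h_I'=\frac12(1-\rho)(1+\tau)h_I$ and only intervals inside blocks occur. In every case,

$$|h_I'|_*\le C|I|^\alpha,\qquad|h_I'|_P\le C/|I|.$$

Since $r$ is at most half of each expected block count in the third subsample, binomial moment bounds give numbers $\bar n_I\asymp n|I|$ with $\|n_I-\bar n_I\|_{L^\ell}\le C_\ell\bar n_I^{1/2}$. Hence $\|n_I^{1/2}-\bar n_I^{1/2}\|_{L^\ell}\le C_\ell$ for every $\ell\ge2$.

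Generate the $d_I$ by conditional quantile transforms of independent standard normal variables $G_I$. Generate a second copy, with counts $n_I^*$ and increments $d_I^*$, from the variables $-G_I$. Doing this independently for each component gives a copy $Z^*$ of $Z$.

We use the following result of Bobkov (2018). If independent centred variables $\chi_i$ have total variance one, the Wasserstein distance of order $\ell$ between the law of their sum and $N(0,1)$ is at most $C_\ell(\sum\mathbb E|\chi_i|^{\ell+2})^{1/\ell}$. As the quantile coupling is optimal, this yields

$$\big\|d_I-\{n_Iq_I(1-q_I)\}^{1/2}G_I\big\|_{L^\ell}\le C_\ell.$$

The same holds for $d_I^*$, $n_I^*$ and $-G_I$. Thus the $d_I+d_I^*$ are martingale differences with $L^\ell$ norms at most $C_\ell$.

Put $Z^\circ=(Z-Z^*)/2$ and $\Delta=(Z+Z^*)/2$. Write $\Delta=\sum_{i,j}\Delta_{ij}$, where $\Delta_{ij}$ collects the $2^j$ terms of component $i$ with $|I|=2^{-j}$. Burkholder's inequality in Euclidean space and the triangle inequality give, respectively,

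$$\big\||\Delta_{ij}|_*\big\|_{L^\ell}\le C_\ell2^{j/2-\alpha j}=C_\ell2^{-j/20},\qquad\big\||\Delta_{ij}|_P\big\|_{L^\ell}\le C_\ell4^j.\tag{17}$$

*Second differences.* Let $\Gamma_x(z)=\frac12[\psi(z+x)+\psi(z-x)]-\psi(z)$. This is nonnegative, convex in $x$ and even in each argument. Set $A_Z=\mathbb E\psi(Z^\circ)$. Since $\psi$ is even and $Z^*$ has the law of $Z$,

$$\mathbb E\psi(Z+y)-A_Z=\mathbb E\Gamma_{\Delta+y}(Z^\circ)\ge0.\tag{18}$$

This is (14). The same argument applies to the even convex function $\mathbb E\psi(\cdot+\xi)$ and gives

$$\mathbb E\psi(Z^\circ+\xi)\le\mathbb E\psi(Z+\xi-\mathbb Ev)\le\mathbb E\psi(Z-v)\lessapprox A^+.\tag{19}$$

We need two elementary facts:

$$\Gamma_{x+x'}(z)+\Gamma_{x-x'}(z)=2\Gamma_x(z)+\Gamma_{x'}(z+x)+\Gamma_{x'}(z-x),$$

$$\Gamma_{x'}(z)\le\Gamma_{2x'}(z\pm x').$$

The first is an identity. The second follows by integrating $(1-|t|)_+\le(2-|t\mp1|)_+$ against the second derivative of the convex function $t\mapsto\psi(z+tx')$.

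For $T\ge1$, let $x_{ij}'=\Delta_{ij}\mathbf 1\{|\Delta_{ij}|_*>T2^{-j/40}\}$ and $x'=\sum x_{ij}'$. For $y\in\{0,y_0\}$, the vector $x=\Delta+y-x'$ satisfies $|x|_*\le CT$. The two facts and (18) give

$$\mathbb E\psi(Z+y)-A_Z\le2\,\mathbb E\Gamma_x(Z^\circ)+\mathbb E\Gamma_{2x'}(Z+y)+\mathbb E\Gamma_{2x'}(Z^*+y).\tag{20}$$

*Choice of $T$ and $M$.* The last two terms of (20) are equal by symmetry. By convexity,

$$\Gamma_{2x'}\le\sum_{i,j}2^{-j-3}\,\Gamma_{x_{ij}''},\qquad x_{ij}''=2^{j+4}x_{ij}'.$$

Fix $i,j$ and put $k_{ij}=\lceil4|x_{ij}''|_P^2\rceil$. Let $W'$ be one of $W_1,W_2$ other than component $i$. It is independent of $x_{ij}''$ and of the other components of $Z$, on all of which we condition. By Lemma 1(i) and (ii), $\sigma x_{ij}''$ is $\preceq$ the centred count vector of $k_{ij}$ new observations. Lemma 1(iii) then gives

$$W'+\sigma x_{ij}''\preceq(1+k_{ij}/n')W'.$$

Consequently,

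$$\begin{aligned}\mathbb E\Gamma_{x_{ij}''}(Z+y)&\le\mathbb E\phi\big(Z+y+V+(k_{ij}/n')W'\big)-\mathbb E\phi(Z+y+V)\\&\le\frac Cn\,\mathbb E\Big[k_{ij}^s\|W'\|\big(\|Z+y+V\|+\|W'\|\big)^{s-1}\Big]\\&\le\frac Cn\,\big\|k_{ij}^{s_0}\big\|_{L^{s_0}}\big(A+O(n^{-2}R)\big).\end{aligned}$$

The last step uses Hölder's inequality and the independence of $k_{ij}$ and $W'$. It also uses $\mathbb E\phi(W')\le A$, $\mathbb E\psi(Z)\lessapprox A$ and $\phi(y_0)\le CA$, the last of which follows from Lemma 1(ii) and (iii).

By (17), for every $\ell\ge2$,

$$\|k_{ij}\|_{L^\ell}\le C_\ell64^j,\qquad\mathbb P(k_{ij}\ne0)\le(C_\ell T^{-1}2^{-j/40})^\ell.$$

Take $\ell$ large in terms of $s_0$. The Cauchy–Schwarz inequality then shows that $\sum_{i,j}\|k_{ij}^{s_0}\|_{L^{s_0}}\le C/T$. We fix $T$ so that the last two terms of (20) together are $\lessapprox A/(4n)$.

Finally, choose $M$ so large that (16) applies to $8x$. Convexity, (16) and (19) give

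$$2\,\mathbb E\Gamma_x(Z^\circ)\le\tfrac14\mathbb E\Gamma_{8x}(Z^\circ)\le\tfrac14\big[\mathbb E\psi(Z^\circ+\xi)-A_Z\big]\lessapprox\tfrac14(A^+-A_Z).$$

This proves (15). □

*Proof of Theorem 1* Lemma 5 fixes $M$, and hence $\varepsilon$. Choose $C_2$ so that $\delta\le\varepsilon/8$ in Lemma 4. Put

$$\hat A=\mathbb E\psi(\hat Z),\qquad D=A^+-A_W+A/n.$$

By (14), $D\ge A/n$. By (8) and Lemma 4, $\hat A\lessapprox A\lessapprox R$. By (15), $A-A_W\lessapprox D/4$. The vector $N''-\mu+b$ is the average of $W+3b$, $N^{(1)}-\mu$ and $N^{(2)}-\mu$, which we treat in turn.

First, (8) and (14) give $\mathbb E\psi(W+b/\delta_n)\lessapprox2R-A_W$. By convexity,

$$\mathbb E\psi(W+3b)\lessapprox A+6\delta_n(R-A)+\delta_nD.\tag{21}$$

Second, $A_W\le\mathbb E\psi(W+y_0)\lessapprox A_W+D/4$. Up to $O(n^{-2}R)$, the bracket in Lemma 3 is therefore at least $3D/4-(A-A_W)/n$, and hence at least $D/2$. Since $\zeta\ge1$,

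$$\mathbb E\psi^-(N^{(1)}-\mu)\lessapprox A-\varepsilon D/2.\tag{22}$$

Third, rearranging (15) for $\hat Z$ gives

$$\hat A-A_{\hat Z}\lessapprox\tfrac13(A^+-\hat A+A/n)\le\tfrac13(D+A-\hat A).$$

Lemma 4 and (14) give $\mathbb E\psi(\hat Z+b'/\delta)\lessapprox2A-A_{\hat Z}$. By convexity,

$$\mathbb E\psi(N^{(2)}-\mu)\lessapprox\hat A+\delta(2A-A_{\hat Z}-\hat A)\lessapprox A-\tfrac12(A-\hat A)+\varepsilon D/8.\tag{23}$$

Average (21)–(23), use $\psi^-\le\psi$, and insert the result in (7). From here on, constants may depend on $M$ and $C_2$, which are now fixed. We obtain

$$\mathbb E\phi\big(n(\tilde P_n-P)\big)\lessapprox R-c\big[(R-A)+D+(A-\hat A)\big].$$

Since $R/n\lessapprox(R-A)+A/n$, the error $O(n^{-2}R)$ can be absorbed for large $n$. This gives

$$\mathbb E\phi\big(n(\tilde P_n-P)\big)\le(1-c/n)R-c(A-\hat A)_+.\tag{24}$$

Consider now Step 4. Averaging over the randomization does not increase a convex risk. Let $\mathcal B$ be the Bernstein kernel of order $m=n^5$, which sends $x$ to the Beta$(\lceil mx\rceil,m+1-\lceil mx\rceil)$ law. The density of $P\mathcal B$ at $x$ is the mean of $f$ at $(\chi+\chi')/m$, where $\chi$ is binomial$(m-1,x)$ and $\chi'$ is uniform on $[0,1]$ and independent of $\chi$. Thus

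$$|P\mathcal B-P|_P\le\vartheta:=Cn^{-5/2}.$$

Lemma 1(iv) gives $S\mathcal B\preceq(1+\vartheta)S$, and (5) gives $\|P\mathcal B-P\|\le\vartheta R^{1/s}$. Apply (24) to the class $\{\mathcal Bg:g\in\mathcal G\}$. By Minkowski's inequality,

$$\big\{\mathbb E\phi\big(n(\hat P_n-P)\big)\big\}^{1/s}\le\big[(1-c/n)^{1/s}(1+\vartheta)+n\vartheta\big]R^{1/s}.$$

As $n\vartheta=o(1/n)$, this proves (i) for finite classes of bounded functions, with a smaller $c$.

If the right side of (i) is finite, then $\mathcal G\subset L^s(P)$. Since the density of $\hat P_n$ is bounded by $m$, truncation extends (i) to finite classes in $L^s(P)$. Monotone convergence extends it to countable classes.

For (ii), let $\|x\|$ be the $L^2[0,1]$ norm of the distribution function of $x$. It is an increasing limit of norms given by finite classes of bounded functions, so (24) remains valid. Take $s=2$, so that $R\le n$. With $Y_1$ as in the proof of Lemma 4, orthogonality gives

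$$A-\hat A=\mathbb E\|Y_1-\hat Y\|^2+O(1/n).$$

The distribution function of (13) has absolute value $1/2$ between the cells $k$ and $\tau k'$, and the mean length of this gap is at least $c/L$. There are $rL/2$ independently resampled pairs, so $A-\hat A\ge cr\ge cn^{3/4}$. Dividing (24) by $n^2$ proves (ii) for $\tilde P_n$.

Finally, $\mathcal B$ moves each point by $O(m^{-1/2})$ on average. It therefore changes a distribution function by $O(m^{-1/2})$ in $L^1$, and by $O(n^{-5/4})$ in $L^2$. The resulting change in MISE is $O(n^{-7/4})$, and (ii) follows. □

We now consider an arbitrary harmless estimator $\check P_n$. Put

$$b_P(g)=\mathbb E_P\check P_ng-Pg,\qquad G_P(g)=n^{-1}\operatorname{Var}_Pg-\mathbb E_P(\check P_ng-Pg)^2.$$

By (4), $G_P$ is a nonnegative quadratic form. The gain in MISE equals $\int_0^1G_P(\mathbf 1_{[0,x]})\,dx$.

Let $\dot b_P(g)$ be the derivative at $t=0$ of $b_{P^t}(g)$, where $P^t\propto e^{tg}P$. The Cramér–Rao inequality reads

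$$(\operatorname{Var}_Pg+\dot b_P(g))^2\le n\operatorname{Var}_Pg\cdot\operatorname{Var}_P(\check P_ng).$$

Together with (4), it gives

$$0\le G_P(g)\le-\frac2n\dot b_P(g)-b_P(g)^2,\qquad|\dot b_P(g)|\le2\operatorname{Var}_Pg.\tag{25}$$

**Lemma 6** *Let $0<B'\le B$ and $\beta>0$. Suppose that $|b_P(g)|\le\beta[g]$ for all $g\in C^2[0,1]$ and $P\in\mathcal F_{B'}$. Then the gain in MISE is at most $C\beta^{1/4}/n$ at some $P\in\mathcal F_{B'}$, where $C$ depends only on $B'$.*

*Proof* The gain never exceeds $1/n$, so we may assume that $16^{-l-1}<\beta\le16^{-l}$ for an integer $l\ge0$.

For each dyadic $I$, rescale a fixed smooth decreasing step so that it equals one to the left of $I$ and zero to its right. Let $\varphi_I$ be this step minus the step of the parent of $I$, with nothing subtracted for $I=[0,1]$. Then $|\varphi_I|\le1$, and $\varphi_I$ is supported in the parent of $I$ when there is one. For any choice of signs,

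$$\Big[\sum_{|I|=2^{-j}}\pm\varphi_I\Big]\le C4^j.\tag{26}$$

The function $\mathbf 1_{[0,x]}-\sum_{I\ni x,\,|I|\ge2^{-l}}\varphi_I$ is bounded by one and supported in an interval of length $2^{-l}$. Apply the Cauchy–Schwarz inequality for $G_P$, with weights $2^{j-l}$, and integrate over $x$. This gives

$$\int_0^1G_P(\mathbf 1_{[0,x]})\,dx\le C2^{-l}\Big(\frac1n+\sum_{j=0}^l4^{l-j}\sum_{|I|=2^{-j}}G_P(\varphi_I)\Big).\tag{27}$$

Choose $P$ at random, with density proportional to

$$\exp\Big(\sum_{j=0}^lr_j\sum_{|I|=2^{-j}}T_I\varphi_I\Big),\qquad r_j=c\,4^{-j}2^{j-l}.$$

Here the $T_I$ are independent, with densities proportional to $e^{-\lambda_j|t|}$ on $[-1,1]$, and $\lambda_j=3(l-j+1)$. For small $c$, (26) ensures that $P\in\mathcal F_{B'}$.

The derivative of $b_P(\varphi_I)$ with respect to $T_I$ is $r_j\dot b_P(\varphi_I)$. By (25), it is at most $Cr_j2^{-j}$ in absolute value. Integration by parts in $T_I$ therefore gives

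$$-\mathbb E\,\dot b_P(\varphi_I)\le-\frac{\lambda_j}{r_j}\,\mathbb E\,b_P\big(\operatorname{sign}(T_I)\varphi_I\big)+C2^{-j}\lambda_je^{-\lambda_j}.$$

Sum over $|I|=2^{-j}$. By the linearity of $b_P$, (25) and (26),

$$\sum_{|I|=2^{-j}}\mathbb E\,G_P(\varphi_I)\le\frac{C\lambda_j}n\Big(\frac{4^j\beta}{r_j}+e^{-\lambda_j}\Big)\le\frac{C\lambda_j}n\,8^{j-l}.$$

The mean of the right side of (27) is thus at most $C2^{-l}/n$, which proves the lemma. □

*Proof of Theorem 2* We use the differential inequality method of Hodges and Lehmann (1951). Let $P\in\mathcal F_{B/2}$ and let $g\in C^2[0,1]$ be nonconstant. Then $P^t\in\mathcal F_B$ for $|t|\le t_0=B/(2[g])$. By (25), $h(t)=b_{P^t}(g)$ satisfies $h'\le-nh^2/2$ on this interval.

If $h(0)<0$, then $1/h$ stays negative on $[0,t_0]$ while increasing at rate at least $n/2$. Hence $|h(0)|\le2/(nt_0)$. If $h(0)>0$, the same bound follows from $[-t_0,0]$. Thus

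$$|b_P(g)|\le4[g]/(nB),$$

and Lemma 6 gives the theorem.

If (4) holds for all $B$, this bound shows that $b_P(g)=0$ for all smooth $g$ and all $P\in\bigcup_B\mathcal F_B$. Then $G_P(g)=0$ by (25). Since $0\le G_P(g)\le Pg^2/n$, approximation in $L^2(P)$ gives $G_P\equiv0$, as claimed in Sect. 5. □

*Proof of Theorem 3* Taking $\Phi(z)=z^2$ shows that the estimator is harmless. Put $\Psi_P(g)=\log Pe^{g-Pg}$ and

$$g_i(x)=t\big\{\cos2\pi(x+i/3)+\cos4\pi(x+i/3)\big\},\qquad i=1,2,3.$$

These three functions sum to zero. Under the uniform law, each has mean zero and third moment $3t^3/4$. For $P\propto e^{-g_i}U$, we therefore have $\Psi_P(g_i)-\Psi_P(-g_i)=t^3/4+O(t^4)$.

Fix a small $t>0$. By continuity, there are $B'\in(0,B]$ and $c>0$ with the following property. If $Q\in\mathcal F_{B'}$ and $[g-g_i]\le B'$, then $P\propto e^{-g}Q$ belongs to $\mathcal F_B$ and $\Psi_P(g)-\Psi_P(-g)\ge c$.

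For such $g$ and $P$, the hypothesis with $\Phi(z)=\cosh(nz)$ gives

$$\mathbb E_P\,e^{n(\check P_ng-Pg)}\le e^{n\Psi_P(g)}(1+e^{-cn}).$$

By a change of measure and Jensen's inequality, the left side equals

$$e^{n\Psi_P(g)}\,\mathbb E_Q\,e^{n(\check P_ng-P_ng)}\ge e^{n\Psi_P(g)}e^{nb_Q(g)}.$$

Hence $b_Q(g_i+h)\le e^{-cn}$ whenever $[h]\le B'$. Sum over $i$ and apply the result to $\pm h$. This gives $|b_Q(h)|\le e^{-cn}[h]/B'$ for all $h\in C^2[0,1]$ and $Q\in\mathcal F_{B'}$. Lemma 6 completes the proof. □
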